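# Unbiased estimation in high-dimensional regression with small connected components: existence, variance and bias

Claude

*Autonomous unpublished manuscript*

SUMMARY. Covariance-insured screening recovers weak signals by working inside the small connected components of the precision matrix. Since the components must be estimated, the resulting coefficient estimates are generally biased. This paper asks whether the bias can be removed exactly. For Gaussian designs whose unknown components have at most $m$ variables, we show that a coefficient has an unbiased estimator if and only if $n\ge m+1$, however large the dimension $p$ and however dense the signal. A sparse precision matrix is not enough: with two neighbors per variable, no unbiased estimator exists once $p>n$. We derive an explicit variance lower bound, and construct an exactly unbiased estimator that attains it asymptotically when the components are detectable and the signal is approximately sparse. We also determine the trade-off between bias and variance. Each factor $\sqrt{\log p/n}$ removed from the bias costs a factor $p/n$ in variance, and after $m-1$ such steps the bias vanishes.

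KEY WORDS: bias–variance trade-off, connected components, covariance-insured screening, high-dimensional data, unbiased estimation.

## 1 Introduction

Suppose that we observe $\mathbf X$ and

$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon, \tag{1}$$

where the $n\times p$ matrix $\mathbf X=(\mathbf x_1,\ldots,\mathbf x_p)$ has independent $N(0,\boldsymbol\Sigma)$ rows and $\boldsymbol\varepsilon\sim N(0,\sigma^2\mathbf I)$ is independent of $\mathbf X$. The parameter $\theta=(\boldsymbol\beta,\boldsymbol\Sigma,\sigma^2)$ is unknown. The precision matrix $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$ defines a graph in which $j\ne k$ are joined when $\Omega_{jk}\neq0$. For $1\le m\le p$, let $\Theta_m$ be the set of parameters for which every connected component has at most $m$ nodes. The components are unknown and $\boldsymbol\beta$ is unrestricted. Our target is one coefficient, say $\beta_1$.

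Li et al. (2018) observed that a coefficient depends only on the component of its own variable. Assuming that the relevant components are small, they estimate them by thresholding the sample covariance matrix, following Mazumder and Hastie (2012). They then search these components for weak signals whose omission would cause bias. They describe their estimator as asymptotically best among unbiased estimators, on the grounds that it eventually agrees with least squares on the true support.

This leaves a prior question open. When $p>n$ and neither the support nor the components are known, are there any unbiased estimators, and how accurate can they be? Selection alone cannot provide one, since every screening rule misses sufficiently weak correlations.

We show that unbiased estimators exist, and that it is the size of the components, rather than the sparsity of $\boldsymbol\Omega$, that makes them possible. At $\boldsymbol\Sigma=\mathbf I$, for $n\ge m+2$ and $p\ne n-1$, the smallest variance of an unbiased estimator is exactly

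$$\frac{\sigma^2}{n-p-1}\left\{1-\binom{p-1}{m}\Big/\binom{n-2}{m}\right\}. \tag{2}$$

For $m=p$ this is the variance of ordinary least squares (OLS). For fixed $m$ and $p\ge n$ it has order $n^{-1}(p/n)^{m-1}$. Correlation lowers this cost. Each variable detectably connected to the first one removes a factor $p/n$, and in a component of size $m$ exact unbiasedness is asymptotically free.

Debiased Lasso estimators (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014) remove the leading bias but leave a remainder. Without sparsity of $\boldsymbol\beta$, Bradic et al. (2022) obtained the optimal rate $n^{-1/2}+s\log p/n$, where $s$ is the sparsity of the first row of $\boldsymbol\Omega$. Derumigny and Schmidt-Hieber (2023) showed that in sparse models a bias below a small multiple of the minimax rate forces a polynomial increase in variance. On $\Theta_m$ we find a sequence of such transitions, with matching upper and lower bounds from bias $\log p/n$ down to zero.

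Exact unbiasedness is easy when $\boldsymbol\Sigma$ is known, through $\boldsymbol\Omega\mathbf X^{\mathrm T}\mathbf y/n$. It has also been studied for randomized treatments (Spiess, 2017) and for sparse $\boldsymbol\beta$ under a fixed design (Ben-Haim and Eldar, 2010; Jung et al., 2011, 2014). The last three papers are the closest in spirit. Their distinction between maximal and non-maximal supports anticipates ours between components of size $m$ and smaller ones. Products of signs, which we use in Step 2 below, appear in Jung et al. (2011).

Our estimator combines small regressions, as do the complete subset regressions of Elliott et al. (2013), but with signed weights. Corrections of increasing order and increasing variance are familiar from Robins et al. (2008) and Kong and Valiant (2018).

Section 2 defines the estimators and Section 3 states their properties. Section 4 evaluates the variance bound in examples, and Section 5 discusses limitations. The Appendix contains the proofs.

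## 2 Methods

### 2.1 Notation

We write $(X_1,\ldots,X_p,Y)$ for a generic observation and use index sets as subscripts for subvectors and submatrices. Sample covariances are uncentered. An estimator is *unbiased on* a parameter set if it is integrable and has mean $\beta_1$ at every point of that set.

The graphs of $\boldsymbol\Omega$ and $\boldsymbol\Sigma$ have the same components, and distinct components are independent. Let $C$ be the component containing $1$, and call the others *outside components*. For a set $J$ of outside components, put $U_J=C\cup\bigcup_{B\in J}B$. Then

$$\mathcal J(\boldsymbol\Sigma)=\{J:|U_J|\le m\}$$

lists the ways of enlarging $C$ by whole components without leaving $\Theta_m$.

Let $\hat b(S)$ be the OLS coefficient of $\mathbf x_1$ when $\mathbf y$ is regressed on the columns in $S\cup\{1\}$. Let $b(S)$ be its population version. Finally, let $\mathcal T=\{T\subseteq\{2,\ldots,p\}:|T|\le m-1\}$.

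### 2.2 Defining the inclusion–exclusion estimator

For $T\in\mathcal T$, define

$$\hat\Delta_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\hat b(S),\qquad \Delta_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}b(S).$$

Independence of the components gives $b(S)=b(S\cap C)$ and $b(C)=\beta_1$. Hence

$$\Delta_T=0\ \text{ unless }T\subseteq C,\qquad\text{and}\qquad \sum_{T\subseteq C\setminus\{1\}}\Delta_T=\beta_1. \tag{3}$$

Every subset of $C\setminus\{1\}$ belongs to $\mathcal T$, so we can sum over $\mathcal T$ without knowing $C$. This gives the inclusion–exclusion estimator

$$\hat\beta^{\rm IE}=\sum_{T\in\mathcal T}\hat\Delta_T. \tag{4}$$

For $m=2$, it equals $\hat b(\emptyset)+\sum_{j\ge2}\{\hat b(\{j\})-\hat b(\emptyset)\}$.

### 2.3 Covariance-insured unbiased estimator

Screening identifies terms of (4) that are probably unnecessary. Deleting them would introduce bias. We instead give them random weights that are usually zero, but have mean one whenever the term is needed.

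Split the data into batches $0,1,\ldots,m^2$, each of size $n_0\ge m$, and a main sample of size $N\ge m+2$. Fix $\alpha>0$ and $\kappa>1$.

**Step 1 (Screening).** Using batch 0, join $j$ and $k$ if $|\hat\Sigma_{jk}|>2\alpha$. If this graph has a component with more than $m$ nodes, delete all edges. Call the resulting components *clusters*, and choose a spanning tree of each by a fixed rule.

Still using batch 0, regress the response on each cluster separately, and soft-threshold the coefficients at $\alpha'=8m^2\kappa^2\alpha$. Call the result $\tilde{\boldsymbol\beta}$, and replace it by zero if $\|\tilde{\boldsymbol\beta}\|_2>\kappa$.

**Step 2 (Sign checks).** For $T\in\mathcal T$, let $\bar T$ be the union of the clusters that meet $T\cup\{1\}$. If $|\bar T|\le m$, set $z_T=1$.

Otherwise, list the tree edges inside $\bar T$ as $e_1,\ldots,e_h$, where $h\le m^2$. Let $\xi_\ell=1$ if the sample covariance along $e_\ell$ has the same sign in batches $0$ and $\ell$, and let $\xi_\ell=-1$ if not. Set $z_T=1-\xi_1\cdots\xi_h$.

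**Step 3 (Estimation).** Compute the $\hat\Delta_T$ on the main sample with response $\mathbf y-\mathbf X\tilde{\boldsymbol\beta}$, and set

$$\hat\beta^{\rm CI}=\tilde\beta_1+\sum_{T\in\mathcal T}z_T\hat\Delta_T. \tag{5}$$

We also use a truncated estimator $\hat\beta^{(k)}$, for $0\le k\le m-2$. It omits Step 2 and its batches. In (5), it takes $z_T=1$ if $T$ meets at most $k$ clusters other than the cluster of $1$, and $z_T=0$ otherwise.

### 2.4 Selection of tuning parameters

The unbiasedness of (5) does not depend on tuning. For the variance results, we take $\kappa$ from (A1) below and

$$\alpha=\kappa^3\sqrt{32(m+4)\log p/n_0}.$$

For $\hat\beta^{\rm CI}$ we take any $n_0$ with $\log p=o(n_0)$ and $n_0=o(n)$. For $\hat\beta^{(k)}$ we take $n_0=\lfloor n/2\rfloor$.

## 3 Finite-sample and asymptotic properties

The asymptotic results use the following assumptions.

(A1) The constants $m\ge2$ and $\kappa>1$ are fixed. The parameter lies in $\Theta_m(\kappa)$, the subset of $\Theta_m$ on which $\|\boldsymbol\beta\|_2\le\kappa$ and both $\sigma^2$ and the eigenvalues of $\boldsymbol\Sigma$ lie in $[1/\kappa,\kappa]$.

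(A2) $p\ge n$ and $\log p=o(n)$.

(A3) Each component is connected by the pairs $(j,k)$ with $|\Sigma_{jk}|>3\alpha$.

(A4) $n^{1+\gamma}\le p\le\exp(\sqrt n)$ for a fixed $\gamma>0$.

(A1) allows any number of weak signals. (A3) plays the role of the minimum edge strength condition of Li et al. (2018), but is required only along a spanning tree. The first two theorems need none of these assumptions and hold for all $m\le p$.

**Theorem 3.1.**

*(i) An estimator unbiased on $\Theta_m$ exists if and only if $n\ge m+1$. In that case $\hat\beta^{\rm IE}$ is one.*

*(ii) If $n<m$, no estimator is unbiased even on the following subset of $\Theta_m$: the graph of $\boldsymbol\Omega$ has maximum degree at most two, $\boldsymbol\beta$ has at most one nonzero entry, and $\theta$ lies in a given neighborhood of $(\mathbf 0,\mathbf I,1)$.*

Taking $m=p$ in (ii) shows that sparsity of both $\boldsymbol\beta$ and $\boldsymbol\Omega$ does not permit unbiased estimation when $p>n$.

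For $n\ge m+2$, define

$$V_n(\boldsymbol\Sigma)=\sum_{J\in\mathcal J(\boldsymbol\Sigma)}\ \sum_{I\subseteq J}\frac{(-1)^{|J\setminus I|}}{n-1-|U_I|}. \tag{6}$$

By (11) in the Appendix, the inner sum lies between

$$\frac{|J|!\prod_{B\in J}|B|}{n^{|J|+1}}\qquad\text{and}\qquad\frac{|J|!\prod_{B\in J}|B|}{(n-1-m)^{|J|+1}}. \tag{7}$$

**Theorem 3.2.** *Let $n\ge m+2$. Every estimator $\delta$ that is unbiased on $\Theta_m$ satisfies*

$$\operatorname{var}_\theta(\delta)\ge\sigma^2\Omega_{11}V_n(\boldsymbol\Sigma)\qquad\text{for all }\theta\in\Theta_m.$$

*At each $\theta$ with diagonal $\boldsymbol\Sigma$, some estimator unbiased on $\Theta_m$ attains equality.*

The proof changes at most $m$ coordinates of $\boldsymbol\beta$ at a time. A sparsity constraint that leaves room for $m$ further nonzero coefficients therefore does not lower the bound.

The next result shows that a single estimator attains the bound asymptotically, without knowing the components.

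**Theorem 3.3.** *The estimator $\hat\beta^{\rm CI}$ is unbiased on all of $\Theta_m$. Under (A2), uniformly over parameters satisfying (A1) and (A3),*

$$1\le\frac{\operatorname{var}_\theta(\hat\beta^{\rm CI})}{\sigma^2\Omega_{11}V_n(\boldsymbol\Sigma)}\le1+o(1)+K\sum_{j=1}^p\min(\beta_j^2,\alpha^2),$$

*where $K$ depends only on $m$ and $\kappa$.*

The ratio is thus bounded even for dense signals. It tends to one if there are $o(n_0/\log p)$ strong signals and the sum of squares of the remaining coefficients tends to zero.

Finally, we allow bias. For $a\ge0$ and $L>0$, define

$$\operatorname{Bias}_n(a,L)=\inf\left\{\sup_{\Theta_m(\kappa)}|E_\theta\delta-\beta_1|\ :\ \sup_{\Theta_m(\kappa)}\operatorname{var}_\theta(\delta)\le\frac Ln\Big(\frac pn\Big)^a\right\},$$

where the infimum is over all estimators $\delta$.

**Theorem 3.4.** *Assume (A1) and (A4). There is $L_0=L_0(m,\kappa)$ such that, for fixed $L\ge L_0$ and $a\ge0$ and all large $n$,*

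$$\operatorname{Bias}_n(a,L)\asymp\Big(\frac{\log p}{n}\Big)^{1+\lfloor a\rfloor/2}\quad\text{if }a<m-1,\qquad \operatorname{Bias}_n(a,L)=0\quad\text{if }a\ge m-1.$$

*These values are attained by $\hat\beta^{(\lfloor a\rfloor)}$ and $\hat\beta^{\rm IE}$, respectively.*

The least favorable parameters link $X_1$ to $Y$ through a chain of $\lfloor a\rfloor+1$ other variables, with every link too weak to detect. A chain through $m$ other variables cannot fit in a component, which explains why the steps end.

## 4 Examples

We evaluate (6) for two covariance structures. Write $(u)_t=u(u-1)\cdots(u-t+1)$.

**Example 1.** Let $|C|=c$, and let all other variables be isolated. There are $\binom{p-c}{t}$ sets $J$ of size $t$, and each contributes $t!/(n-1-c)_{t+1}$. Therefore

$$V_n=\sum_{t=0}^{m-c}\frac{(p-c)_t}{(n-1-c)_{t+1}}=\frac1{n-p-1}\left\{1-\frac{(p-c)_{m-c+1}}{(n-1-c)_{m-c+1}}\right\}. \tag{8}$$

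The second expression holds for $p\ne n-1$, and follows by telescoping the sequence $(p-c)_t/(n-1-c)_t$. The case $c=1$ gives (2). For fixed $m$ and $p\ge n$, we have $V_n\asymp n^{-1}(p/n)^{m-c}$.

Table 1: Values of $nV_n$ from (8), for $n=200$ and $p=500$

| | $c=1$ | $c=2$ | $c=3$ | $c=4$ |
|---|---|---|---|---|
| $m=2$ | 3.57 | 1.02 | – | – |
| $m=3$ | 10.07 | 3.59 | 1.02 | – |
| $m=4$ | 26.64 | 10.17 | 3.62 | 1.03 |

At a diagonal $\boldsymbol\Sigma$, Theorem 3.2 applies to every coordinate. The smallest excess prediction error $E(\hat{\boldsymbol\beta}-\boldsymbol\beta)^{\mathrm T}\boldsymbol\Sigma(\hat{\boldsymbol\beta}-\boldsymbol\beta)$ of an unbiased estimator of $\boldsymbol\beta$ is then $p$ times (2).

**Example 2.** Let every component have size $d$. For fixed $m$ and $p\ge n$, (7) gives $V_n\asymp n^{-1}(p/n)^{\lfloor m/d\rfloor-1}$. If $m<2d$, then $V_n=1/(n-d-1)$. The bound is then the variance of OLS for an oracle that knows $C$ and all coefficients outside it. Overstating the component size by a factor less than two thus costs nothing asymptotically.

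## 5 Discussion

Small connected components make exact unbiasedness possible in any dimension. Its cost is determined by how many outside components could still be attached to the component of interest. The cost can be large: under (A1) and (A4), the proof of Theorem 3.4 shows that the biased estimator $\hat\beta^{(0)}$ has mean squared error $O(1/n)$ throughout $\Theta_m(\kappa)$.

Our constructions use Gaussian designs and require $O(p^{m-1})$ small regressions. Theorems 3.3 and 3.4 keep $m$ fixed, and their tuning constants are conservative. At a non-diagonal $\boldsymbol\Sigma$, we determine the minimum variance only asymptotically, and only under (A3).

## 6 Appendix

Throughout, $K$ denotes a constant that depends only on $m$ and $\kappa$ and may change between occurrences.

For $S\subseteq\{2,\ldots,p\}$, let $\mathbf M_S$ project onto the orthogonal complement of the columns of $\mathbf X_S$, and put $\mathbf w_S=\mathbf M_S\mathbf x_1/\|\mathbf M_S\mathbf x_1\|_2^2$. Then

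$$\hat b(S)=\mathbf w_S^{\mathrm T}\mathbf y,\qquad \mathbf w_S^{\mathrm T}\mathbf x_1=1,\qquad \mathbf w_S^{\mathrm T}\mathbf X_S=\mathbf 0.$$

Put $\tau_S^2=\operatorname{var}(X_1\mid X_S)$, and note that $\tau_S^2=\tau^2_{S\cap C}\ge1/\Omega_{11}$. The first three lemmas also allow $\sigma=0$.

**Lemma 6.1.** *We have $b(S)^2\le\Omega_{11}\operatorname{var}(Y)$. If $|S|\le n-2$, then $E\hat b(S)=b(S)$. If $|S|\le n-3$, then*

$$\operatorname{var}\hat b(S)=\frac{\operatorname{var}(Y\mid X_1,X_S)}{\tau_S^2\,(n-2-|S|)}.$$

*Proof.* The first claim follows from $b(S)=\operatorname{cov}\{X_1-E(X_1\mid X_S),Y\}/\tau_S^2$.

Next, $\hat b(S)-b(S)=\mathbf w_S^{\mathrm T}\mathbf r$, where the population residual $\mathbf r$ is centered Gaussian and independent of $(\mathbf x_1,\mathbf X_S)$. Also $\|\mathbf w_S\|_2^{-2}\sim\tau_S^2\chi^2_{n-|S|}$. The claims follow because $E(\chi_d^2)^{-1/2}<\infty$ for $d\ge2$, and $E(\chi_d^2)^{-1}=1/(d-2)$ for $d\ge3$. □

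For a set $I$ of outside components, let $E^I$ denote conditional expectation given $(\mathbf X_{U_I},\boldsymbol\varepsilon)$. Averaging over an outside component turns out to be the same as deleting it.

**Lemma 6.2.** *For $n\ge m+2$ and $S\in\mathcal T$,*

$$E^I\hat b(S)=\mathbf w_{S\cap U_I}^{\mathrm T}(\mathbf X_{U_I}\boldsymbol\beta_{U_I}+\boldsymbol\varepsilon).$$

*Proof.* Let $E_B$ integrate over $\mathbf X_B$ for one outside component $B$. It suffices to show that $E_B(\mathbf w_S^{\mathrm T}\mathbf X_B\boldsymbol\beta_B)=0$ and $E_B\mathbf w_S=\mathbf w_{S\setminus B}$, and then to repeat for each $B\notin I$.

The vector $\mathbf X_B\boldsymbol\beta_B$ is a linear combination of the columns of $\mathbf X_{S\cap B}$, plus a centered vector independent of $(\mathbf x_1,\mathbf X_S)$. This proves the first identity.

For the second, let $\mathbf P$ project onto the span of $\mathbf x_1$ and $\mathbf X_{S\setminus B}$. The reflection $\mathbf R=2\mathbf P-\mathbf I$ fixes these columns. Replacing $\mathbf X_B$ by $\mathbf R\mathbf X_B$ preserves its conditional law and changes $\mathbf w_S$ to $\mathbf R\mathbf w_S$. Hence $E_B\mathbf w_S=E_B\mathbf P\mathbf w_S$.

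Now $\mathbf P\mathbf w_S$ lies in the range of $\mathbf P$, has inner product one with $\mathbf x_1$, and is orthogonal to $\mathbf X_{S\setminus B}$. These properties characterize $\mathbf w_{S\setminus B}$. □

We use the Hoeffding decomposition over the independent outside components (Hoeffding, 1948; Efron and Stein, 1981). Put $H_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}E^I$. For square-integrable $F$, the variables $H_JF$ are uncorrelated and sum to $F$, and

$$\operatorname{var}(H_JF)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\operatorname{var}(E^IF). \tag{9}$$

Define also

$$F^*=\sum_{J\in\mathcal J(\boldsymbol\Sigma)}\ \sum_{I\subseteq J}(-1)^{|J\setminus I|}\hat b(U_I). \tag{10}$$

**Lemma 6.3.** *Let $n\ge m+2$ and $\theta\in\Theta_m$.*

*(i) If $\boldsymbol\beta=\mathbf 0$, then $EF^*=0$ and $\operatorname{var}F^*=\sigma^2\Omega_{11}V_n(\boldsymbol\Sigma)$.*

*(ii) Let $F=\sum_{T\in\mathcal T}z_T\hat\Delta_T$ with nonrandom $|z_T|\le2$. Let $\mathcal J'$ be a family of sets of at most $m-1$ outside components, closed under taking subsets. Suppose that the set of outside components met by $T$ belongs to $\mathcal J'$ whenever $z_T\ne0$. Then*

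$$\operatorname{var}F\le K\,\Omega_{11}\operatorname{var}(Y)\sum_{J\in\mathcal J'}n^{-|J|-1}.$$

*Proof.* (i) When $\boldsymbol\beta=\mathbf 0$, Lemma 6.2 gives $E^I\hat b(U_J)=\hat b(U_I)$ for $I\subseteq J$. The inner sum in (10) is therefore $H_J\hat b(U_J)$, and these variables are uncorrelated. By Lemma 6.1, $\hat b(U_I)$ has mean zero and variance $\sigma^2\Omega_{11}/(n-1-|U_I|)$. Apply (9).

(ii) For $s_B\ge0$ and $\nu>\sum_{B\in J}s_B$,

$$\sum_{I\subseteq J}\frac{(-1)^{|J\setminus I|}}{\nu-\sum_{B\in I}s_B}=\int_0^\infty e^{-\nu t}\prod_{B\in J}(e^{s_Bt}-1)\,dt. \tag{11}$$

Since $u\le e^u-1\le ue^u$, this lies between $|J|!\prod s_B/\nu^{|J|+1}$ and $|J|!\prod s_B/(\nu-\sum s_B)^{|J|+1}$. In particular, (7) holds.

Fix $S\subseteq T$ with $z_T\neq0$. Let $d(J)$ be (11) with $\nu=n-2-|S\cap C|$ and $s_B=|S\cap B|$. It vanishes unless $S$ meets every member of $J$. As $n-1-m\ge n/(m+2)$, we obtain

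$$0\le d(J)\le Kn^{-|J|-1}1(J\in\mathcal J').$$

Put

$$v_0=\sigma^2+\operatorname{var}(X_C^{\mathrm T}\boldsymbol\beta_C\mid X_1,X_{S\cap C}),\quad v_B=\operatorname{var}(X_B^{\mathrm T}\boldsymbol\beta_B\mid X_{S\cap B}),\quad u_B=\operatorname{var}(X_B^{\mathrm T}\boldsymbol\beta_B).$$

Then $v_B\le u_B$ and $v_0+\sum_Bu_B\le\operatorname{var}(Y)$. Lemmas 6.1 and 6.2 give

$$\operatorname{var}\{E^I\hat b(S)\}=\frac{v_0+\sum_{B\in I}v_B}{\tau_S^2\,(\nu-\sum_{B\in I}s_B)}.$$

The terms on the left of (11) with $B\in I$ sum to $d(J)+d(J\setminus\{B\})$. So (9) yields

$$\tau_S^2\operatorname{var}\{H_J\hat b(S)\}=\Big(v_0+\sum_{B\in J}v_B\Big)d(J)+\sum_{B\in J}v_B\,d(J\setminus\{B\}).$$

This is zero for $|J|>m$.

By Lemma 6.2, $H_J\hat b(S)$ depends on $S$ only through $S\cap U_J$. Hence $H_J\hat\Delta_T=0$ unless $T\subseteq U_J$. For $|J|\le m$, there are at most $3^{m(m+1)}$ pairs $S\subseteq T\subseteq U_J$. Therefore

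$$\operatorname{var}(H_JF)\le K\Omega_{11}\Big\{\operatorname{var}(Y)\,n^{-|J|-1}1(J\in\mathcal J')+n^{-|J|}\sum_{B\in J}u_B1(J\setminus\{B\}\in\mathcal J')\Big\}.$$

Sum over $J$, reindex the second term by $J\setminus\{B\}$, and use $\sum_Bu_B\le\operatorname{var}(Y)$. □

For $|U|\le m$, we use the following *submodel on $U$*. The vector $(X_U,Y)$ has an arbitrary positive definite covariance matrix. The other variables are independent of it and have a fixed law with components of size at most $m$.

This submodel lies in $\Theta_m$, and the Gram matrix $\mathbf G_U$ of $(\mathbf X_U,\mathbf y)$ is sufficient for it. We repeatedly use the completeness of the natural statistic in a full-rank exponential family (Lehmann and Casella, 1998, Chapter 1).

*Proof of Theorem 3.1.* If $n\ge m+1$, then $\hat\beta^{\rm IE}$ is unbiased by (3) and Lemma 6.1.

*The case $n<m$.* Suppose that $\delta$ is unbiased on the set in (ii). Let $U=\{1,\ldots,n+1\}$ and $\mathbf W=\mathbf X_U^{\mathrm T}\mathbf X_U$, and let $E_0$ refer to $(\mathbf 0,\mathbf I,1)$. Integrability at $(\mathbf 0,c\mathbf I,c)$ for some $c>1$ gives

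$$E_0\big[|\delta|\exp\{\eta(\|\mathbf X\|_F^2+\|\mathbf y\|_2^2)\}\big]<\infty$$

for some $\eta>0$. This justifies the differentiations below.

Take a graph on $U$ of maximum degree at most two. Let $\mathbf A$ be a small symmetric matrix supported on its edges and the diagonal. For $k\in U$, consider $\boldsymbol\Omega=\operatorname{diag}(\mathbf I+\mathbf A,\mathbf I)$, $\boldsymbol\beta=t\mathbf e_k$ and $\sigma=1$. Unbiasedness says that

$$E_0\big[\delta\exp\{t\mathbf x_k^{\mathrm T}\mathbf y-t^2W_{kk}/2-\operatorname{tr}(\mathbf A\mathbf W)/2\}\big]=t\,1(k=1)\,E_0\exp\{-\operatorname{tr}(\mathbf A\mathbf W)/2\}.$$

Differentiating at zero, once in $t$ and repeatedly in the free entries of $\mathbf A$, gives

$$E_0\{\delta\,\mathbf x_k^{\mathrm T}\mathbf y\,q(\mathbf W)\}=1(k=1)\,E_0q(\mathbf W) \tag{12}$$

for every monomial $q$ whose off-diagonal factors form a graph of maximum degree at most two.

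Every monomial in a cofactor of $\mathbf W$ has this property, since each index occurs at most once as a row and once as a column. Let $\mathbf a$ be the first column of the adjugate of $\mathbf W$. As $\mathbf W$ is singular, $\mathbf W\mathbf a=\mathbf 0$ and hence $\mathbf X_U\mathbf a=\mathbf 0$. Applying (12) to $q=a_k$ and summing over $k$, we obtain

$$0=E_0(\delta\,\mathbf y^{\mathrm T}\mathbf X_U\mathbf a)=E_0a_1=E_0(\det\mathbf X_{U\setminus\{1\}})^2>0,$$

a contradiction. This proves (ii).

*The case $n=m$.* Suppose that $\delta$ is unbiased in the submodel on $U=\{1,\ldots,m\}$. By sufficiency, we may assume that it is a function of $\mathbf G_U$.

Fix $\boldsymbol\beta_U$ and $\sigma=1$. By rotation invariance, $E(\delta\mid\mathbf X_U)$ is a function of $\mathbf X_U^{\mathrm T}\mathbf X_U$, and this function does not depend on $\boldsymbol\Sigma_U$. Completeness of the Wishart family gives $E(\delta\mid\mathbf X_U)=\beta_1$ almost surely.

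By Fubini's theorem, for almost every $\mathbf X_U$ this holds for almost every $\boldsymbol\beta_U$. It then holds for every $\boldsymbol\beta_U$, because a Laplace transform has a convex domain and is continuous in its interior. Since $\mathbf X_U$ is invertible, completeness of the normal location family forces $\delta=\hat b(U)$ almost surely. But $\hat b(U)$ is not integrable when $n=m$, because $E(\chi_1^2)^{-1/2}=\infty$. □

*Proof of Theorem 3.2.* For any fixed $\boldsymbol\beta^0$, replacing $\delta(\mathbf X,\mathbf y)$ by $\delta(\mathbf X,\mathbf y+\mathbf X\boldsymbol\beta^0)-\beta_1^0$ preserves unbiasedness on $\Theta_m$. We may therefore assume that $\boldsymbol\beta=\mathbf 0$ at the given $\theta$. We may also assume that $E_\theta\delta^2<\infty$.

For $I\in\mathcal J(\boldsymbol\Sigma)$, take the submodel on $U_I$ that contains $\theta$. Both $\delta$ and $\hat b(U_I)$ are unbiased in it, so completeness gives $E(\delta\mid\mathbf G_{U_I})=\hat b(U_I)$. Thus

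$$E_\theta\{\delta\,\hat b(U_I)\}=E_\theta\hat b(U_I)^2=\frac{\sigma^2\Omega_{11}}{n-1-|U_I|}.$$

By (10) and Lemma 6.3(i),

$$E_\theta(\delta F^*)=\sigma^2\Omega_{11}V_n(\boldsymbol\Sigma)=E_\theta(F^*)^2.$$

The Cauchy–Schwarz inequality gives the bound. If $\boldsymbol\Sigma$ is diagonal, then $F^*=\hat\beta^{\rm IE}$, which is unbiased on $\Theta_m$ and attains equality. □

Let $\mathcal E$ be the event that, in every batch, all sample variances and covariances of $(X_1,\ldots,X_p,Y)$ are within $\alpha$ of their population values.

**Lemma 6.4.** *Assume (A1), (A2) and the tuning of Section 2.4. For large $n$, we have $P(\mathcal E^c)\le p^{-m-1}$, and the following hold on $\mathcal E$.*

*(i) Each cluster lies within a component, and $|\Sigma_{jk}|\le3\alpha$ for $j,k$ in different clusters. Every sign $\xi_\ell$ in Step 2 equals one.*

*(ii) $|\tilde\beta_j-\beta_j|\le\min(|\beta_j|,2\alpha')$ for every $j$.*

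*Proof.* All the variables have variance at most $2\kappa^3$. Write each product as $uv=\{(u+v)^2-(u-v)^2\}/4$, and use $P(|\chi_d^2/d-1|>t)\le2e^{-dt^2/8}$ for $0<t<1$. A given sample covariance then errs by more than $\alpha$ with probability at most

$$4\exp\{-n_0\alpha^2/(32\kappa^6)\}=4p^{-m-4}.$$

A union bound gives the first claim.

On $\mathcal E$, every screened edge has $|\Sigma_{jk}|>\alpha$, so its sample covariance has the sign of $\Sigma_{jk}$ in every batch. Every pair with $|\Sigma_{jk}|>3\alpha$ is a screened edge. This proves (i).

Let $\check{\boldsymbol\beta}_D$ be the OLS estimate in batch 0 for a cluster $D$, and let $B$ be the component containing $D$. For $j\in D$,

$$\{\hat{\boldsymbol\Sigma}_D(\check{\boldsymbol\beta}_D-\boldsymbol\beta_D)\}_j=(\widehat{\operatorname{cov}}-\operatorname{cov})(X_j,Y)+\sum_{k\in D}(\Sigma_{jk}-\hat\Sigma_{jk})\beta_k+\sum_{k\in B\setminus D}\Sigma_{jk}\beta_k.$$

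The right side is at most $4m\kappa\alpha$ in absolute value. Since $\alpha\to0$, we also have $\lambda_{\min}(\hat{\boldsymbol\Sigma}_D)\ge1/\kappa-m\alpha\ge1/(2\kappa)$. Hence $\|\check{\boldsymbol\beta}-\boldsymbol\beta\|_\infty\le\alpha'$.

Soft-thresholding at $\alpha'$ now gives the bound in (ii), together with $|\tilde\beta_j|\le|\beta_j|$. In particular, $\tilde{\boldsymbol\beta}$ is not reset to zero. □

Put $\boldsymbol\eta=\boldsymbol\beta-\tilde{\boldsymbol\beta}$. Given the batches, the main sample in Step 3 follows (1) with coefficient vector $\boldsymbol\eta$. From now on, $b(S)$ and $\Delta_T$ refer to this model.

Under (A1), we always have $\|\boldsymbol\eta\|_2\le2\kappa$. By (3) and Lemma 6.1, the conditional bias of $\hat\beta^{\rm CI}$ or $\hat\beta^{(k)}$ is at most $K$ in absolute value. By Lemma 6.3(ii), its conditional variance is at most $Kp^{m-1}$. So either estimator $\hat\beta$ satisfies

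$$|E\{(\hat\beta-\beta_1)1_{\mathcal E^c}\}|\le Kp^{-m-1},\qquad E\{(\hat\beta-\beta_1)^21_{\mathcal E^c}\}\le Kp^{-2}. \tag{13}$$

*Proof of Theorem 3.3.*

*Unbiasedness.* Fix any $\theta\in\Theta_m$. The weights and $\tilde{\boldsymbol\beta}$ are bounded, so (5) is integrable. Condition on batch 0. The weights are then independent of the main sample. By (3), it suffices to show that $z_T$ has conditional mean one for every $T\subseteq C\setminus\{1\}$.

This is immediate if $|\bar T|\le m$. Otherwise $\bar T\not\subseteq C$, so some cluster in $\bar T$ meets both $C$ and its complement. Its spanning tree has an edge $e_\ell$ joining two independent variables. Their sample covariance in batch $\ell$ is continuous and symmetric about zero.

Thus $\xi_\ell$ has mean zero. It is independent of the other factors in $z_T$, which use different batches. Hence $z_T$ has mean one, and (5) has conditional mean $\tilde\beta_1+\eta_1=\beta_1$.

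*Variance.* The lower bound is Theorem 3.2. For the upper bound, condition on all batches and suppose that $\mathcal E$ holds. By (A3) and Lemma 6.4, the clusters are the components, and $z_T=1(|\bar T|\le m)$.

For $J\in\mathcal J(\boldsymbol\Sigma)$, sum $\hat\Delta_T$ over those $T$ that meet exactly the outside components in $J$. By inclusion–exclusion, the result is the inner sum in (10). Therefore $\hat\beta^{\rm CI}=\tilde\beta_1+F^*$, and its conditional mean is $\beta_1$ by (3).

Write $F^*=\mathbf w^{\mathrm T}\boldsymbol\varepsilon+\mathbf w^{\mathrm T}\mathbf X\boldsymbol\eta$, where $\mathbf w$ depends only on the main design. The two terms are uncorrelated. Apply Lemma 6.3(i) to the first. Apply Lemma 6.3(ii), with $\sigma=0$ and $\mathcal J'=\mathcal J(\boldsymbol\Sigma)$, to the second. Using (7), the conditional variance is at most

$$\Omega_{11}V_N(\boldsymbol\Sigma)\big(\sigma^2+K\|\boldsymbol\eta\|_2^2\big).$$

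Lemma 6.4(ii) gives $\|\boldsymbol\eta\|_2^2\le K\sum_j\min(\beta_j^2,\alpha^2)$. By (7), $V_N/V_n\le\{n/(N-1-m)\}^m\to1$. Finally, $\sigma^2\Omega_{11}V_n\ge1/(\kappa^2n)$, so the contribution of $\mathcal E^c$ is negligible by (13). □

*Proof of Theorem 3.4.* By Lemma 6.3(ii), $\operatorname{var}(\hat\beta^{\rm IE})\le Kn^{-1}(p/n)^{m-1}$. This settles the case $a\ge m-1$. Now let $k=\lfloor a\rfloor\le m-2$.

*Upper bound.* Condition on batch 0 and suppose that $\mathcal E$ holds. Each term retained by $\hat\beta^{(k)}$ meets at most $k$ outside components. By Lemma 6.3(ii), the conditional variance is at most $Kn^{-1}(p/n)^k$.

Let $D_0\ni1,D_1,\ldots,D_q$ be the clusters that make up $C$. For $Q\subseteq\{1,\ldots,q\}$, put $D(Q)=D_0\cup\bigcup_{i\in Q}D_i$. Grouping the omitted terms of (3) by the clusters they meet, we find that the conditional bias is

$$-\sum_{R\subseteq\{1,\ldots,q\},\ |R|>k}\ \ \sum_{Q\subseteq R}(-1)^{|R\setminus Q|}\,b(D(Q)). \tag{14}$$

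Let $\mathbf c=\boldsymbol\Sigma_C\boldsymbol\eta_C$, so that $\|\mathbf c\|_2\le K\alpha$ and $b(D(Q))=\mathbf e_1^{\mathrm T}\boldsymbol\Sigma_{D(Q)}^{-1}\mathbf c_{D(Q)}$. Expanding the inverse around its block diagonal part gives

$$b(D(Q))=\sum_{\ell\ge0}(-1)^\ell\sum_{i_1,\ldots,i_\ell}\mathbf e_1^{\mathrm T}\boldsymbol\Sigma_{D_0}^{-1}\Big(\prod_{h=1}^{\ell}\boldsymbol\Sigma_{D_{i_{h-1}}D_{i_h}}\boldsymbol\Sigma_{D_{i_h}}^{-1}\Big)\mathbf c_{D_{i_\ell}}.$$

Here $i_0=0$, and the inner sum is over walks in $Q\cup\{0\}$ whose consecutive indices differ.

By Lemma 6.4(i), the absolute values of the terms of length $\ell$ sum to at most $K\alpha(3m^2\kappa\alpha)^\ell$. The series therefore converges absolutely for large $n$. The alternating sum over $Q$ in (14) keeps exactly the walks that visit every index of $R$. These have $\ell\ge|R|\ge k+1$. Hence (14) is at most $K\alpha^{k+2}$ in absolute value.

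Together with (13), this shows that $\hat\beta^{(k)}$ has bias at most $K(\log p/n)^{1+k/2}$. Its mean squared error is at most

$$K\{n^{-1}(p/n)^k+\alpha^4+p^{-2}\}\le Kn^{-1}(p/n)^k,$$

because $\log p\le\sqrt n$.

*Lower bound.* Put $r=k+1$, so that $a<r\le m-1$. Let

$$\rho^2=\frac{\zeta\log p}{n},\qquad \zeta=\frac{\gamma(r-a)}{4(r+1)(1+\gamma)}.$$

For $T=\{j_1<\cdots<j_r\}\subseteq\{2,\ldots,p\}$ and $\mathbf s\in\{-1,1\}^{r+1}$, define a Gaussian law $P_{T,\mathbf s}$ for the data as follows. All variables have variance one. Consecutive members of the chain

$$X_1,\ X_{j_1},\ \ldots,\ X_{j_r},\ Y$$

have covariances $s_1\rho,\ldots,s_{r+1}\rho$. All other covariances are zero.

Since $\rho\to0$ and $r+1\le m$, these laws belong to $\Theta_m(\kappa)$ for large $n$. Cramer's rule for a tridiagonal matrix and Hadamard's inequality give

$$\beta_1=\Omega_{1j_r}s_{r+1}\rho=\frac{(-1)^r\rho^{r+1}\prod_is_i}{\det\boldsymbol\Sigma},\qquad0<\det\boldsymbol\Sigma\le1. \tag{15}$$

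Let $\Lambda_{T,\mathbf s}$ be the likelihood ratio with respect to the law $P_0$ at $(\mathbf 0,\mathbf I,1)$, and put

$$\Psi_T=2^{-r-1}\sum_{\mathbf s}\Big(\prod_is_i\Big)\Lambda_{T,\mathbf s}.$$

For $j\in T$, integrating $\Lambda_{T,\mathbf s}$ over $\mathbf x_j$ under $P_0$ removes its dependence on the two signs adjacent to $j$. So $\Psi_T$ integrates to zero over $\mathbf x_j$. It also depends only on $(\mathbf x_1,\mathbf X_T,\mathbf y)$. The $\Psi_T$ with $|T|=r$ are therefore centered and mutually orthogonal under $P_0$.

Write the covariance matrix of the chain as $\mathbf I+\mathbf A$. A Gaussian integral gives, for large $n$,

$$E_0\Lambda_{T,\mathbf s}^2=\det(\mathbf I-\mathbf A^2)^{-n/2}\le\exp(n\operatorname{tr}\mathbf A^2)=p^{2(r+1)\zeta}.$$

The same bound holds for $E_0\Psi_T^2$, by convexity.

Suppose that $\delta$ meets the variance constraint and has bias at most $\rho^{r+1}/2$ throughout $\Theta_m(\kappa)$. By (15), $|E_0(\delta\Psi_T)|\ge\rho^{r+1}/2$ for every $T$. Bessel's inequality then gives

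$$\operatorname{var}_0(\delta)\ge\binom{p-1}{r}\frac{\rho^{2r+2}}4\,p^{-2(r+1)\zeta}\ge\frac cn\Big(\frac pn\Big)^rp^{-2(r+1)\zeta}$$

for some $c>0$ and all large $n$.

By (A4), $(p/n)^{r-a}\ge p^{\gamma(r-a)/(1+\gamma)}=p^{4(r+1)\zeta}$. The variance is thus at least $cn^{-1}(p/n)^ap^{2(r+1)\zeta}$, which violates the constraint for large $n$. Hence

$$\operatorname{Bias}_n(a,L)\ge\frac{\rho^{r+1}}2=\frac12\Big(\frac{\zeta\log p}{n}\Big)^{1+k/2}.\qquad\square$$

## References

Ben-Haim, Z. and Eldar, Y. C. (2010). The Cramér–Rao bound for estimating a sparse parameter vector. *IEEE Trans. Signal Process.*, 58:3384–3389.

Bradic, J., Fan, J., and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Ann. Stat.*, 50:615–639.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Stat.*, 51:1510–1533.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Stat.*, 9:586–596.

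Elliott, G., Gargano, A., and Timmermann, A. (2013). Complete subset regressions. *J. Econometrics*, 177:357–373.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Stat.*, 19:293–325.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909.

Jung, A., Ben-Haim, Z., Hlawatsch, F., and Eldar, Y. C. (2011). Unbiased estimation of a sparse vector in white Gaussian noise. *IEEE Trans. Inf. Theory*, 57:7856–7876.

Jung, A., Schmutzhard, S., Hlawatsch, F., Ben-Haim, Z., and Eldar, Y. C. (2014). Minimum variance estimation of a sparse vector within the linear Gaussian model: an RKHS approach. *IEEE Trans. Inf. Theory*, 60:6555–6575.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, 31.

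Lehmann, E. L. and Casella, G. (1998). *Theory of Point Estimation*, 2nd edition. Springer.

Li, Y., Hong, H. G., Ahmed, S. E., and Li, Y. (2018). Weak signals in high-dimensional regression: detection, estimation and prediction. Manuscript dated May 14, 2018.

Mazumder, R. and Hastie, T. (2012). Exact covariance thresholding into connected components for large-scale graphical lasso. *Journal of Machine Learning Research*, 13:781–794.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2:335–421.

Spiess, J. (2017). Unbiased shrinkage estimation. arXiv:1708.06436.

van de Geer, S., Bühlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Stat.*, 42:1166–1202.

Zhang, C. H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Statist. Soc. B*, 76:217–242.
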